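\documentclass{article}
\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Lemma}{{\bf Lemma}}
\newtheorem{Corollary}{{\bf Corollary}}
\newtheorem{Definition}{{\bf Definition}}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\VV}{\mathcal V}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Statistical Learning Theory of the Equality $\lambda=\nu$:\\
A Converse to the Quasi-Regular Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a singular learning machine, the Bayes generalization and training errors
are governed by the real log canonical threshold $\lambda$ and the singular
fluctuation $\nu$, and they are symmetric exactly when $\lambda=\nu$.
Yamada and Watanabe proved this equality in quasi-regular cases and
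conjectured that it fails in general. We prove a converse of their theorem
for arbitrary analytic singularities. Suppose that $\lambda=\nu$ holds in
strict Bayes estimation, and that it persists when Gaussian observations are
added which change the Kullback-Leibler distance by at most a bounded factor.
Then the log density ratio asymptotically spans exactly
$\lceil 2\lambda\rceil$ dimensions. If $2\lambda$ is an integer, the
hypothesis is equivalent to asymptotic normality of the posterior in function
space; an example shows that integrality cannot be omitted. We also prove the
conjecture in a generic form. If the posterior is not asymptotically normal in
this sense, then, after adding one generic observation, $\lambda\neq\nu$ at all
inverse temperatures outside a discrete set. In analytic regression, a generic
input distribution has the same effect.
\end{abstract}

\section{Introduction}

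Neural networks, mixtures and other machines with hidden structure have
degenerate Fisher information matrices. For such singular machines, Watanabe
\cite{Cambridge,2010a} showed that the Bayes generalization error $G_n$ and
training error $T_n$ at inverse temperature $\beta$ satisfy
\begin{eqnarray}
\EE[G_n]&=&\Bigl(\frac{\lambda-\nu}{\beta}+\nu\Bigr)\frac1n+o(\frac1n),
\label{eq:Gn}\\
\EE[T_n]&=&\Bigl(\frac{\lambda-\nu}{\beta}-\nu\Bigr)\frac1n+o(\frac1n),
\label{eq:Tn}
\end{eqnarray}
where $\lambda$ is the real log canonical threshold and $\nu=\nu(\beta)$ is
the singular fluctuation. The symmetry $\EE[G_n]=-\EE[T_n]+o(1/n)$, familiar
from regular models, is therefore equivalent to $\lambda=\nu$.

Yamada and Watanabe \cite{YW} found singular cases with this symmetry. They
called a case quasi-regular if its Kullback-Leibler distance $K(w)$ is bounded
above and below by constant multiples of $u_1^2+\cdots+u_g^2$, where the $u_j$
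are the products over the blocks of a partition of the parameters. For such
cases they proved $\lambda=\nu=g/2$ at every $\beta$. They conjectured that
$\lambda\neq\nu$ in general singular cases.

The difficulty is that $\nu$ is the expectation of a nonlinear functional of a
Gaussian process, and its relation to singularity theory is not understood
\cite{2009b}. Recent work treats particular singularities. Shirodkar
\cite{Shirodkar} studies $\nu$ for a single degenerate direction. Kariya
\cite{Kariya} computes the corrections of order $1/\log n$ in a mixture and a
product model with $\lambda=\nu=1/2$. We know of no earlier necessary
condition for $\lambda=\nu$ that applies to general singularities.

In this paper we ask what the equality $\lambda=\nu$ forces. Quasi-regularity
depends on $K(w)$ only up to bounded factors. Hence the theorem of \cite{YW}
gives $\lambda=\nu$ for a whole family of machines at once, including those
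obtained by adding Gaussian observations, which we call augmentations. We show
that the equality on this family is rigid, even at the single temperature
$\beta=1$. Apart from an exception which we delimit, it holds only in a class
that we call Gaussian, where
\[
\mbox{Regular}\subsetneq\mbox{Quasi-Regular}\subsetneq\mbox{Gaussian}.
\]
We also show that $\lambda\neq\nu$ is generic outside the Gaussian class. No
normal form of the singularity is assumed, and the hypotheses concern only the
expectations of the errors under a fixed true distribution.

\section{Framework of Bayes Learning}

This section fixes the notation and states the known limit theorem that we use.

\subsection{Generalization and Training Errors}

Let $X_1,\ldots,X_n$ be independent with density $q(x)$, let $p(x|w)$ be a
model with $w\in W\subset\RR^d$, and let $\varphi(w)$ be a prior. We write
$\EE_w$ for the average over the posterior, which is proportional to
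$\varphi(w)\prod_i p(X_i|w)^\beta$ with $0<\beta<\infty$. The two errors are
\[
G_n=\int q(x)\log\frac{q(x)}{\EE_w[p(x|w)]}dx,\qquad
T_n=\frac1n\sum_{i=1}^n\log\frac{q(X_i)}{\EE_w[p(X_i|w)]}.
\]
Put $f(x,w)=\log(q(x)/p(x|w))$ and $K(w)=\int q(x)f(x,w)dx$. Throughout, the
set $\{K=0\}$ is nonempty and has measure zero, and the conditions of
\cite{2010a} are assumed:
\begin{itemize}
\item $W$ is compact, is the closure of an open set, and is defined by finitely
many analytic inequalities. The prior is a positive $C^\infty$ function times a
nonnegative analytic function.
\item The map $w\mapsto f(\cdot,w)$ extends to an $L^6(q)$-valued analytic
function on a complex neighborhood $W^*$ of $W$.
\item $M(x)=\sup_{W^*}|f(x,w)|$ belongs to $L^6(q)$, and
$M(x)^2\sup_{K(w)\le t}p(x|w)$ is integrable for some $t>0$.
\end{itemize}

\subsection{Two Birational Invariants}

The largest pole of the meromorphic continuation of
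$\int K(w)^z\varphi(w)dw$ is $-\lambda$. The singular fluctuation is
\[
\nu(\beta)=\frac\beta2\lim_{n\to\infty}\EE[V_n],\qquad
V_n=\sum_{i=1}^n\bigl\{\EE_w[f(X_i,w)^2]-\EE_w[f(X_i,w)]^2\bigr\}.
\]

\subsection{Tangent Law}

We work in real Hilbert spaces, with norm $|h|$ and inner product $v\cdot h$.
The symbol $\xi$ denotes the standard Gaussian process, with
$\EE[(\xi\cdot h)(\xi\cdot h')]=h\cdot h'$.

\begin{Definition}{\bf (Law of Degree $s$)}
Let $s>0$, and let $\sigma$ be a nonzero finite measure with compact support
on the unit sphere. Let $\mu$ be the measure $\rho^{s-1}d\rho\,\sigma(d\theta)$
in polar coordinates $h=\rho\theta$. The probability measure
$\pi\propto e^{-|h|^2/2}\mu$ is called a law of degree $s$ with direction
$\sigma$. We define
\[
Z(v)=\int e^{v\cdot h}\pi(dh),\qquad \Phi=\log Z,\qquad
F(\beta)=\EE[\Phi(\sqrt\beta\,\xi)],
\]
and $\nu(\pi)=F'(\beta)$. The closed linear span of $\supp\sigma$ is denoted by
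$\VV$. The law is symmetric if it is invariant under $h\mapsto-h$.
\end{Definition}

Thus $\pi$ is the law of $R\theta$, where $R^2$ is chi-squared with $s$ degrees
of freedom and is independent of $\theta$.

\begin{Definition}{\bf (Chart)}
A chart consists of an analytic map $\theta(u)$ from a neighborhood of a cube
$[0,1]^e$, $e\le d$, to the unit sphere, and a measure
$b(u)\prod_i u_i^{\gamma_i}du$ on the cube. Here $\gamma_i>-1$, and $b\ge0$ is
$C^\infty$ and not identically zero on the cube. A law is of chart type if its
direction is a finite sum of images of such measures.
\end{Definition}

All laws below are finite dimensional or of chart type. Put
$\|v\|=\sup\{|v\cdot\theta|;\theta\in\supp\sigma\}$. The Chebyshev coefficients
of an analytic map decay geometrically, so in both cases
$\EE[\|\xi\|^p]^{1/p}\le C\sqrt p$ for $p\ge1$.

\begin{Theorem}{\bf (Watanabe)}\label{Theorem:W}
There is a law $\pi$ of chart type and degree $s=2\lambda$ on $\HH=L^2(q)$ with
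the following properties.\\
(1) If $w$ has density proportional to $e^{-nK(w)}\varphi(w)$, then
$\sqrt n f(\cdot,w)$ converges in law to $\pi$.\\
(2) Eq.(\ref{eq:Gn}) and eq.(\ref{eq:Tn}) hold, and $\nu(\beta)=F'(\beta)$.
\end{Theorem}
(Proof) This restates the results of \cite[Chapters 4 and 6]{Cambridge} and
\cite[Section 4]{2010a}. After resolution of singularities, $K=u^{2k}$ and
$f=a(x,u)u^k$, where $a$ is analytic and $|a(\cdot,u)|^2=2$ on $\{K=0\}$. The
limit posterior of $(t,u)$, with $t=nK$, is proportional to
\[
t^{\lambda-1}\exp\bigl(-\beta t+\beta\sqrt t\,\xi\cdot a(\cdot,u)\bigr)dt\,du^*.
\]
Here $du^*$ is a finite sum of measures on cubes in $\{K=0\}$, of the form in
Definition 2. Moreover, $2\nu$ is the expected posterior mean of
$\sqrt t\,\xi\cdot a$. Substituting $\theta=a/\sqrt2$ and $\rho=\sqrt{2\beta t}$
gives (2). The same asymptotics with $\xi=0$ and $\beta=1$ give (1). (Q.E.D.)
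\vskip3mm\noindent
We call $\pi$ the tangent law. It is a weighted version of the cone of
directions used in likelihood ratio theory \cite{Fukumizu}.

\section{Main Results}

We first define the Gaussian case and the augmentations, and then state the
theorems.

\begin{Definition}{\bf (Gaussian Case)}
The triple $(q,p,\varphi)$ is in a Gaussian case if $\dim\VV=2\lambda$ and its
tangent law is the standard normal distribution on $\VV$. Equivalently, $\mu$
is a Lebesgue measure on a finite dimensional subspace.
\end{Definition}

In a Gaussian case the limit posterior of $\sqrt n f(\cdot,w)$ is normal, with
covariance $1/\beta$ on $\VV$, although the posterior of $w$ need not be.

\begin{Definition}{\bf (Augmentation)}
Let $L:\HH\to\RR^N$ be a bounded linear map, where $N$ is arbitrary. Let
$\gamma$ be the standard normal density on $\RR^N$. The augmentation by $L$ is
the pair
\[
q_L(x,x')=q(x)\gamma(x'),\qquad
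p_L(x,x'|w)=p(x|w)\,\gamma\bigl(x'-Lf(\cdot,w)\bigr),
\]
with the same prior. Its singular fluctuation is denoted by $\nu_L(\beta)$.
For $N=1$ we identify $L$ with a vector $\ell\in\HH$.
\end{Definition}

\noindent
{\bf Remark.} The augmented distance is $K_L=K+|Lf|^2/2$. Since $|f|^2\le CK$,
we have $K\le K_L\le C'K$. So an augmentation changes neither $\lambda$ nor
quasi-regularity, and \cite{YW} gives $\nu_L(\beta)=\lambda$ for all $L$ and
$\beta$ in a quasi-regular case. What it changes is the Fisher metric on $\VV$,
from $|h|^2$ to $|h|^2+|Lh|^2$. For a regression function $U(w)\cdot x$, this is
the same as enlarging the second moment matrix of the input $x$.
\vskip3mm\noindent
{\bf Example.1} A quasi-regular case with a positive prior is Gaussian, by
\cite{YW} and Theorem \ref{Theorem:main}(2) below. The model
$N(w_1w_2+w_3w_4,1)$, with $q=N(0,1)$ and the uniform prior on $[-1,1]^4$, is
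also Gaussian, because the prior density of its mean is continuous and positive
at $0$. It is not quasi-regular, because $\{K=0\}$ is not a union of coordinate
subspaces.
\vskip3mm
Our main theorem concerns one fixed temperature.

\begin{Theorem}{\bf (Main Theorem)}\label{Theorem:main}
Fix $\beta>0$, and assume that $\nu_L(\beta)=\lambda$ for every augmentation
$L$.\\
(1) If $\beta\ge1$ or $2\lambda$ is an integer, then
\[
\dim\VV=\lceil2\lambda\rceil .
\]
(2) If $2\lambda$ is an integer or the tangent law is symmetric, then the case
is Gaussian.\\
Conversely, in a Gaussian case $\nu_L(\beta)=\lambda$ for all $L$ and all
$\beta$.
\end{Theorem}

The second theorem is the generic form of the conjecture. We say that
$\lambda\neq\nu$ {\it at generic temperatures} if $\{\beta;\nu(\beta)=\lambda\}$
has no accumulation point in $(0,\infty)$.

\begin{Theorem}\label{Theorem:generic}
Assume that the case is not Gaussian.\\
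(1) If the tangent law has nonzero mean, or if its third moments vanish, then
$\lambda\neq\nu$ at generic temperatures.\\
(2) With no further assumption, $\lambda\neq\nu_\ell$ at generic temperatures
for all $\ell$ in an open dense subset of $\HH$.\\
(3) Suppose that the model is $y=\Psi(x,w)+N(0,1)$, where $x$ has a continuous
positive density $r$ on a compact box, and $\Psi$ is analytic in $(x,w)$ near
the product of the box and $W$. Then $\lambda\neq\nu$ at generic temperatures
for an open dense set of densities $r$, in the supremum norm.
\end{Theorem}

Together the two theorems give the following characterization.

\begin{Corollary}
The symmetry $\EE[G_n]=-\EE[T_n]+o(1/n)$ holds for all augmentations and all
$\beta$ if and only if the case is Gaussian. If $2\lambda$ is an integer, the
same is true with $\beta=1$ alone.
\end{Corollary}

\noindent
{\bf Example.2} Consider a regression network with a linear output layer and
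true function zero, whose prior is even in the output weights. Its tangent law
is symmetric, by Theorem \ref{Theorem:W}(1). If $2\lambda$ is not an integer,
then $\lambda\ne\nu$ at generic temperatures. This applies to $ax+b\tanh(cx)$,
the example of \cite{YW} that is not quasi-regular, for which $\lambda=2/3$.

\section{Proofs}

The proof of the Main Theorem lets the metric degenerate in three ways. One
bounds the dimension of the tangent cone from above, one shows that the part of
top dimension is linear, and one excludes thinner parts outside it. Until the
end of that proof, $\beta$ is fixed. We begin with elementary properties.

\begin{Lemma}\label{Lemma:basic}
For laws of degree $s$, the following hold.\\
(1) $|\Phi(v)|\le\|v\|^2/2+\sqrt s\,\|v\|$.\\
(2) Pointwise convergence of $F$ implies convergence of $\nu$. On $\RR^D$,
pointwise convergence of $Z$ suffices.\\
(3) On $\RR^D$,
\begin{equation}
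\Delta\Phi+|\nabla\Phi|^2-v\cdot\nabla\Phi=s,\label{eq:pde}
\end{equation}
and, with $v=\sqrt\beta\,\xi$,
\begin{equation}
2\beta\nu=\EE[v\cdot\nabla\Phi]=\beta\,\EE[\Delta\Phi]
=\EE[(|\xi|^2-D)\Phi].\label{eq:stein}
\end{equation}
\end{Lemma}
(Proof) Let $\psi(a)=\EE[e^{aR}]$, so that $Z(v)$ is the average of
$\psi(v\cdot\theta)$. Partial integration gives $\psi''-a\psi'=s\psi$, which
implies eq.(\ref{eq:pde}). Since also $\psi\psi''\ge\psi'^2$, we obtain
\begin{equation}
0<(\log\psi)'(a)\le|a|+\sqrt s.\label{eq:psi}
\end{equation}
This proves (1). The function $t\mapsto F(t^2)$ is convex and differentiable,
so its derivatives converge when it does. With (1) and dominated convergence,
this proves (2). Eq.(\ref{eq:stein}) is Gaussian partial integration
\cite{Stein}. (Q.E.D.)
\vskip3mm
Let $A$ be a bounded linear map that vanishes at no point of $\supp\sigma$. We
define the law $\pi_A\propto e^{-|h|^2/2}A_*\mu$. It has degree $s$, and its
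direction is the image of $|A\theta|^{-s}\sigma$ under
$\theta\mapsto A\theta/|A\theta|$. Note that $(\pi_A)_B=\pi_{BA}$, and that
$\pi_{cA}=\pi_A$ for $c>0$. We write $(A,B)$ for the map $h\mapsto(Ah,Bh)$.

\begin{Definition}
A law $\pi$ of degree $s$ is balanced if $\nu(\pi_A)=s/2$ for every such $A$
with values in a Euclidean space.
\end{Definition}

\begin{Lemma}\label{Lemma:aug}
For $A$ as in the last definition, $\nu(\pi_{(\eps I,A)})\to\nu(\pi_A)$ as
$\eps\to0$. The tangent law of the augmentation by $L$ is isometric to
$\pi_{(I,L)}$. Hence the assumption of the Main Theorem implies that the
tangent law is balanced.
\end{Lemma}
(Proof) On $\supp\sigma$, $|A\theta|$ is bounded below. So the weight
$(\eps^2+|A\theta|^2)^{-s/2}$ and the Gaussian process
$(\eps\xi\cdot\theta+\xi'\cdot A\theta)/(\eps^2+|A\theta|^2)^{1/2}$ converge
uniformly, and the latter is bounded by $C(\|\xi\|+|\xi'|)$. Lemma
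\ref{Lemma:basic} gives the first claim.

The augmented log density ratio is $f-x'\cdot Lf+|Lf|^2/2$, which satisfies the
conditions of Section 2. Moreover,
\[
e^{-nK_L}=e^{-nK}\exp(-|L\sqrt nf|^2/2),
\]
and the last factor is a bounded continuous function of $\sqrt nf$. By Theorem
\ref{Theorem:W}(1), the new tangent law is the image of $e^{-|Lh|^2/2}\pi$,
normalized, under $h\mapsto h(x)-x'\cdot Lh$. This function has squared norm
$|h|^2+|Lh|^2$, which proves the second claim. For the third, take $L=A/\eps$.
(Q.E.D.)
\vskip3mm
The next two lemmas give situations in which $\nu-s/2$ has a definite sign.

\begin{Lemma}\label{Lemma:low}
Let $\pi$ have degree $s$ and be supported in a subspace of dimension $D\le s$.
Then $\nu(\pi)\le s/2$. Equality holds only if $D=s$ and $\pi$ is standard
normal on this subspace.
\end{Lemma}
(Proof) By eq.(\ref{eq:pde}) and eq.(\ref{eq:stein}),
$\EE[|\nabla\Phi|^2]=s+2(\beta-1)\nu$; this is the form that eq.(\ref{eq:Gn})
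takes in the limit. Expanding the square gives
\[
(1+\beta)(2\nu-s)=\beta(D-s)-\EE[|\nabla\Phi(v)-v|^2].
\]
The right side is nonpositive. If it vanishes, then $D=s$ and
$\Phi(v)=|v|^2/2$. (Q.E.D.)

\begin{Lemma}\label{Lemma:one}
Let $\pi$ be a finite dimensional law of degree $s\le1$.\\
(1) If $\pi$ is symmetric, then $\nu(\pi)>s/2$, unless $s=1$ and $\pi$ is
supported on a line.\\
(2) If $\supp\sigma$ is finite and $\pi$ is balanced, then $\pi$ is supported
on a line.
\end{Lemma}
(Proof) (1) Let $B$ have the beta distribution with parameters
$(s/2,(1-s)/2)$, with $B=1$ if $s=1$. Then $R$ with a random sign is
distributed as $\sqrt B$ times an independent standard normal variable. Hence
\[
\Phi(\sqrt\beta\,\xi)=\log\EE_{B,\theta}
\bigl[\exp(\beta B(\xi\cdot\theta)^2/2)\bigr].
\]
Outside the excluded case, $B(\xi\cdot\theta)^2$ is a nonconstant function of
$(B,\theta)$ for almost every $\xi$. So the right side is strictly convex in
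$\beta$, and $F'(\beta)>F'(0)=\EE[B]/2=s/2$.

(2) Let $\nu_s(\kappa)$ be the value of $\nu$ for the law on $\RR$ with
direction $\kappa\delta_1+(1-\kappa)\delta_{-1}$. It is analytic in
$\kappa\in(0,1)$. Indeed, $2\beta\nu_s=\EE[vZ'/Z]$ with
$Z=\kappa\psi(v)+(1-\kappa)\psi(-v)$, and $|Z|\ge c(\psi(v)+\psi(-v))$ locally
uniformly in $0<\mathrm{Re}\,\kappa<1$. It is not identically $s/2$, by (1) if
$s<1$ and by Lemma \ref{Lemma:low} if $s=1$. Thus $\nu_s(\kappa)=s/2$ has at
most countably many roots in $[0,1]$.

Suppose that $\sigma$ charges at least two lines $\RR\theta_i$. The hyperplanes
$\{\ell;\ell\cdot\theta_i=0\}$ divide the space into open chambers. Fix a
chamber, and orient the $\theta_i$ so that $\ell\cdot\theta_i>0$ on it. Let
$p_i$ and $q_i$ be the masses at $\theta_i$ and $-\theta_i$. The law $\pi_\ell$
has
\[
\kappa(\ell)=\frac{\sum_ip_i(\ell\cdot\theta_i)^{-s}}
{\sum_i(p_i+q_i)(\ell\cdot\theta_i)^{-s}} .
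\]
This continuous function takes countably many values, so it equals a constant
$\kappa$ on the chamber. The functions $(\ell\cdot\theta_i)^{-s}$ are linearly
independent: on a generic line they are multiples of $(1-t/t_i)^{-s}$ with
distinct $t_i$, and their Taylor coefficients give a Vandermonde matrix. Hence
$p_i=\kappa(p_i+q_i)$ for all $i$.

In an adjacent chamber exactly one $\theta_i$ changes orientation. The constant
there is $1-\kappa$ by this line, and $\kappa$ by any other line. So
$\kappa=1/2$ and $\pi$ is symmetric, which contradicts (1). (Q.E.D.)
\vskip3mm
In Lemmas \ref{Lemma:slice}--\ref{Lemma:thin}, $\pi$ is of chart type and
$\dim\VV<\infty$. The {\it rank} of a chart is the maximal rank of $d\theta$. An
interior point $u$ of the cube is {\it good} if $b(u)>0$ and $d\theta(u)$ has
this rank. By analyticity, the good points of each chart form a nonempty open
set. At a good point, the tangent space of the cone,
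\[
T(u)=\RR\theta(u)\oplus\mathrm{Im}\,d\theta(u),
\]
has dimension one more than the rank. The following lemma plays the role that
the expansion of the delta function plays in \cite{YW}.

\begin{Lemma}\label{Lemma:slice}
Let $j\ge0$. For a linear map $L:\VV\to\RR^j$ and $y\in\RR^j$, put
\[
J(\rho,y;g)=\rho^j\int e^{-|\rho L\theta-y|^2/2}g(\theta)\sigma(d\theta).
\]
For almost every $L$ there are a finite measure $\sigma_L$ and a constant $C$
such that, for all Lipschitz functions $g$ and all $\rho\ge1$,
\begin{equation}
|J(\rho,y;g)-\sigma_L(g)|\le
\frac{C(1+|y|)^{j+1}}{\rho}\|g\|_{\rm Lip},\label{eq:slice}
\end{equation}
where $\|g\|_{\rm Lip}$ includes the supremum norm. Moreover:\\
(1) If $u$ is good and $L\theta(u)=0$, then $\theta(u)\in\supp\sigma_L$.\\
(2) If all charts have rank at most $j$, then $\supp\sigma_L$ is finite.\\
(3) If some chart has rank at least $j$, then $\sigma_L\neq0$ for a set of $L$
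of positive measure.
\end{Lemma}
(Proof) For $j=0$ take $\sigma_L=\sigma$. Let $j\ge1$. On each open face of each
cube, including its interior, $(L,u)\mapsto L\theta(u)$ is a submersion, because
$\theta\ne0$. By parametric transversality \cite{GP}, for almost every $L$ the
point $0$ is a regular value of $L\theta$ on all faces.

Near a zero lying on a face, we can therefore replace $j$ coordinates tangent
to that face by $a=L\theta(u)$. The remaining coordinates $u'$ include all those
that equal $0$ or $1$ on the face. So the cube is locally a product of a
neighborhood of $a=0$ and a box in $u'$. The weight is a smooth function of
$(a,u')$ times an integrable monomial in $u'$. By a partition of unity,
$L_*(g\sigma)$ has a density $p_g(a)$ on a ball $|a|\le\delta$, with
$\|p_g\|_{\rm Lip}\le C\|g\|_{\rm Lip}$. Define
$\sigma_L(g)=(2\pi)^{j/2}p_g(0)$, which is an integral of $g$ over $\{a=0\}$.

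The region $|a|\le\delta$ contributes to $J$ the amount
\[
\int_{|a'|\le\rho\delta}e^{-|a'-y|^2/2}p_g(a'/\rho)da'
=\sigma_L(g)+O\bigl((1+|y|)\|g\|_{\rm Lip}/\rho\bigr).
\]
If $|a|>\delta$, then $\rho\delta\le|\rho a-y|+|y|$, so
$\rho^{j+1}e^{-|\rho a-y|^2/2}\le C(1+|y|)^{j+1}$. This proves
eq.(\ref{eq:slice}).

Claim (1) is clear from the construction. In (2), $d\theta$ and $L\,d\theta$
have the same kernel on $\{L\theta=0\}$, so $\theta$ is locally constant on this
compact set. For (3), take a good point $u$ and a map $L_0$ such that
$L_0\theta(u)=0$ and $L_0\,d\theta(u)$ is onto. By the implicit function theorem,
$L\theta$ has a good zero for all $L$ near $L_0$. (Q.E.D.)
\vskip3mm
From now on $P$ denotes polynomials in the norms of the arguments, with positive
coefficients independent of $\eps$. By eq.(\ref{eq:slice}),
\begin{equation}
0\le J(\rho,y;1)\le P\min(1,\rho^j).\label{eq:J}
\end{equation}
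If $B$ is injective, the function $Z(y,z)$ of $\pi_{(L,\eps B)}$ is a constant
multiple of $e^{|y|^2/2}Y_\eps(y,z)$, where
\begin{equation}
Y_\eps=\int_0^\infty\rho^{s-j-1}J(\rho,y;g_{\eps\rho})d\rho,\qquad
g_\tau(\theta)=e^{\tau z\cdot B\theta-\tau^2|B\theta|^2/2}.\label{eq:Y}
\end{equation}

\begin{Lemma}\label{Lemma:inherit}
Let $\pi$ be balanced, $j<s$, and $\sigma_L\ne0$. Then the law $\pi'$ of degree
$s-j$ with direction $\sigma_L$ is balanced.
\end{Lemma}
(Proof) Let $B$ be injective. Substitute $\tau=\eps\rho$ in eq.(\ref{eq:Y}). By
eq.(\ref{eq:slice}), eq.(\ref{eq:J}) and dominated convergence,
\[
\eps^{s-j}Y_\eps\to\int_0^\infty\tau^{s-j-1}\sigma_L(g_\tau)d\tau .
\]
So $Z$ converges to the product of $e^{|y|^2/2}$ and the function $Z$ of
$\pi'_B$. Lemma \ref{Lemma:basic} gives $s/2=j/2+\nu(\pi'_B)$. Maps that are not
injective are covered by the first claim of Lemma \ref{Lemma:aug}. (Q.E.D.)
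\vskip3mm
The next lemma is the central step. There the limit law gives no contradiction,
and we need the sign of the first correction to $\nu$.

\begin{Lemma}\label{Lemma:thick}
Let $\pi$ be balanced and $k=\lceil s\rceil$. If $\beta\ge1$ or $s=k$, then
every chart has rank at most $k-1$.
\end{Lemma}
(Proof) Otherwise Lemma \ref{Lemma:slice} with $j=k$ gives an $L$ with
$\sigma_L\ne0$. Rescale $\sigma$ so that $\sigma_L(1)=1$. Put
$\eta=k-s\in[0,1)$, and use eq.(\ref{eq:Y}) with $B=I$. We have
\[
g_\tau-1\ge-(1+|z|)\min(\tau,1).
\]
For bounded $z$ we also have $|g_\tau-1|\le C\min(\tau,1)$ and
$g_\tau\le Ce^{-\tau^2/4}$.

Firstly, we find the correction to $Y_\eps$. If $\eta>0$, let
$Y_0(y)=\int_0^\infty\rho^{-\eta-1}J(\rho,y;1)d\rho$. Then $1/P\le Y_0\le P$, by
eq.(\ref{eq:J}) and because $J(\rho,y;1)\ge1/2$ for $\rho\ge P$. Put
$p=\eps^\eta$ and $\delta_\eps=Y_\eps/Y_0-1$. Then
\begin{eqnarray*}
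\frac{\delta_\eps}{p}&=&\frac1{Y_0(y)}\int_0^\infty
J(\tau/\eps,y;g_\tau-1)\frac{d\tau}{\tau^{1+\eta}}\\
&\to&\Gamma(y,z)\equiv\frac1{Y_0(y)}\int_0^\infty
\sigma_L(g_\tau-1)\frac{d\tau}{\tau^{1+\eta}}.
\end{eqnarray*}
If $\eta=0$, put $p=1/\log(1/\eps)$ and $\delta_\eps=pY_\eps-1$. Then
\[
\frac{\delta_\eps}{p}=\int_0^{1/\eps}\{J(\rho,y;1)-1_{\rho>1}\}\frac{d\rho}\rho
+\int_0^\infty J(\tau/\eps,y;g_\tau-1_{\tau<1})\frac{d\tau}\tau .
\]
This converges to $\Gamma\equiv\Gamma_1(y)+\Gamma_2(z)$, where
\[
\Gamma_1=\int_0^\infty\{J(\rho,y;1)-1_{\rho>1}\}\frac{d\rho}\rho,\qquad
\Gamma_2=\int_0^\infty\{\sigma_L(g_\tau)-1_{\tau<1}\}\frac{d\tau}\tau .
\]
In both cases the convergence follows from eq.(\ref{eq:slice}),
eq.(\ref{eq:J}) and the bounds on $g_\tau$. The same bounds show that
$\delta_\eps/p\ge-P$, and that $\delta_\eps/p$ is bounded on bounded sets,
uniformly in $\eps$.

Secondly, we use the balance. Let $D=k+\dim\VV$ and $(y,z)=\sqrt\beta\,\xi$. Let
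$\Phi_\eps$ belong to $\pi_{(L,\eps I)}$, and let $\Phi_0$ be its pointwise
limit. By eq.(\ref{eq:stein}), $\EE[(|\xi|^2-D)\Phi_\eps]=\beta s$ for $\eps>0$,
and hence for $\eps=0$ by Lemma \ref{Lemma:basic}(1). Since
\[
\log(1+\delta_\eps)=\Phi_\eps-\Phi_0+\log(1+\delta_\eps(0,0)),
\]
it follows that $\EE[(|\xi|^2-D)\log(1+\delta_\eps)]=0$. It also follows that
$|\log(1+\delta_\eps)|\le Q$ for a fixed polynomial $Q$ and small $\eps$.

Where $pP\le1/2$ we have $\log(1+\delta_\eps)\ge-2pP$. Elsewhere
$\log(1+\delta_\eps)\ge-Q\ge-2pPQ$. On the ball $|\xi|^2\le D$ we have the upper
bound $\log(1+\delta_\eps)\le Cp$. Thus
$p^{-1}(|\xi|^2-D)\log(1+\delta_\eps)$ is bounded below by a fixed integrable
function, and Fatou's lemma gives
\begin{equation}
\EE[(|\xi|^2-D)\Gamma(\sqrt\beta\,\xi)]\le0,\label{eq:fatou}
\end{equation}
with an integrable integrand.

Lastly, we show that this is impossible. Let $\beta\ge1$. Since $\Gamma$ is
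locally bounded, eq.(\ref{eq:fatou}) implies $\EE[|\xi|^2|\Gamma|]<\infty$. For
$|y|\le1$,
\[
\Gamma(y,z)\ge c\int_1^\infty\sigma_L(g_\tau)\frac{d\tau}{\tau^{1+\eta}}
-C(1+|z|).
\]
But $\EE[|z|^2g_\tau(\theta)]\ge\beta^2\tau^2e^{(\beta-1)\tau^2/2}\ge\tau^2$, and
$\int_1^\infty\tau^{1-\eta}d\tau=\infty$. This is a contradiction.

Let $\beta<1$, so that $\eta=0$. Gaussian integration gives
\[
\EE[J(\rho,y;1)]=J(\rho/\sqrt{1+\beta},0;1),\qquad
\EE[g_\tau]=e^{-(1-\beta)\tau^2/2}.
\]
Therefore, for every $\beta\in(0,1)$, $\Gamma(\sqrt\beta\,\xi)$ is integrable and
\[
\EE[\Gamma(\sqrt\beta\,\xi)]=\Gamma(0)-\frac12\log(1+\beta)-\frac12\log(1-\beta).
\]
The left side of eq.(\ref{eq:fatou}) is $2\beta$ times the derivative of this
function. It equals $2\beta^2/(1-\beta^2)>0$, again a contradiction. (Q.E.D.)
\vskip3mm\noindent
{\bf Remark.} The negative term from $\Gamma_1$ and the positive term from
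$\Gamma_2$ are analogous to the volume and shape terms that Kariya \cite{Kariya}
found at order $1/\log n$ in a mixture.

\begin{Lemma}\label{Lemma:thin}
Let $\pi$ be balanced. If a subspace $U\subset\VV$ contains the image of every
chart of rank at least $\lceil s\rceil-1$, then $U=\VV$.
\end{Lemma}
(Proof) Suppose not. Let $S$ be the union of the images, and their negatives, of
the charts that do not map into $U$. Let $e$ be the largest rank of these
charts, so that $e+1<s$. The set $S$ is compact and subanalytic of dimension
$e$. Hence it is an $e$-dimensional analytic submanifold near each of its points
outside a subset of smaller dimension \cite{BM}.

In one of these charts of rank $e$, the good points with $\theta(u)\notin U$
form a nonempty open set, whose image has dimension $e$. So we can choose such a
point with $S$ smooth at $\theta_0=\theta(u)$, and hence at $-\theta_0$. Near
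$\pm\theta_0$ the support of $\sigma$ lies in $S$. By the constant rank theorem,
the ball of radius $\eps$ at $\theta_0$ has $\sigma$-measure at least $c\eps^e$.

Let $\Pi$ be the orthogonal projection onto $\theta_0^\perp$, and put
$A_\eps=\Pi+\eps(I-\Pi)$. Then
$\int|A_\eps\theta|^{-s}\sigma(d\theta)\ge c'\eps^{e-s}\to\infty$, whereas the
integrand stays bounded away from $\pm\theta_0$. So the normalized measure
$|A_\eps\theta|^{-s}\sigma$ concentrates at $\pm\theta_0$.

Let $T$ be the span of $\theta_0$ and the tangent space of $S$ at $\theta_0$. As
$\theta\to\pm\theta_0$ in $S$,
\[
\mathrm{dist}(A_\eps\theta,T)=\mathrm{dist}(\theta,T)=o(|\Pi\theta|),\qquad
|A_\eps\theta|\ge|\Pi\theta|.
\]
Thus a weak limit point of the normalized directions of $\pi_{A_\eps}$ is
supported in $T$. The corresponding law has $\nu=s/2$ by Lemma
\ref{Lemma:basic}(2). Since $\dim T=e+1<s$, this contradicts Lemma
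\ref{Lemma:low}. (Q.E.D.)
\vskip3mm\noindent
{\bf (Proof of Main Theorem)} In a Gaussian case $(I,L)_*\mu$ is again a
Lebesgue measure on a space of dimension $2\lambda$. So $F(\beta)=\lambda\beta$
for every augmentation, which proves the converse statement.

For the rest, $\pi$ is balanced by Lemma \ref{Lemma:aug}. Put $s=2\lambda$,
$k=\lceil s\rceil$ and $j=k-1$. The images of the charts are compact, so there
is an orthogonal projection $\Pi$ onto a finite dimensional subspace of $\VV$
which vanishes nowhere on them. If $\dim\VV=\infty$, its rank can be chosen
larger than $k$. The law $\pi_\Pi$ is balanced and of chart type, it spans
$\Pi\VV$, and it is symmetric if $\pi$ is. It is therefore enough to prove (1),
and the integrality of $s$ for symmetric laws, when $\dim\VV<\infty$.

(1) By Lemma \ref{Lemma:thick}, all charts have rank at most $j$. By Lemma
\ref{Lemma:thin} with $U=\{0\}$, some chart has rank $j$. Since $0<s-j\le1$,
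Lemmas \ref{Lemma:slice}(2), \ref{Lemma:inherit} and \ref{Lemma:one}(2) show
that $\sigma_L$ is supported on one line for almost every $L:\VV\to\RR^j$.

Take two good points in charts of rank $j$, with images $\theta_1,\theta_2$ and
tangent spaces $T_1,T_2$. We claim that
\begin{equation}
\theta_2\in T_1\quad\mbox{or}\quad\theta_1\in T_2.\label{eq:alt}
\end{equation}
Otherwise $\theta_1$ and $\theta_2$ are independent, and $T_1,T_2$ have
$j$-dimensional images in $\VV/(\RR\theta_1+\RR\theta_2)$. So some $L_0$
annihilates $\theta_1,\theta_2$ and maps both $T_1$ and $T_2$ onto $\RR^j$. For
all $L$ near $L_0$, the map $L\theta$ has good zeros near both points. By Lemma
\ref{Lemma:slice}(1), $\sigma_L$ then charges two lines, a contradiction.

Let the two points range over balls $B_1,B_2$ of good points. Each alternative
in eq.(\ref{eq:alt}) is the vanishing of analytic minors on the connected set
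$B_1\times B_2$. So one of them holds throughout. With $B_1=B_2$, this says that
$\theta(B_1)\subset T(u)$ for every $u\in B_1$. The span of $\theta(B_1)$
contains $T(u)$, so it equals $T(u)$ and has dimension $k$. For two different
balls, one of these spans contains the other, so they coincide. By analyticity,
all charts of rank $j$ map into one subspace $U$ of dimension $k$. Lemma
\ref{Lemma:thin} gives $\VV=U$.

(2) Suppose that $\pi$ is symmetric. By Lemma \ref{Lemma:thin} with $U=\{0\}$
and Lemma \ref{Lemma:slice}(3), $\sigma_L\ne0$ for some $L:\VV\to\RR^j$. By
eq.(\ref{eq:slice}) with $y=0$, $\sigma_L$ is symmetric. Lemmas
\ref{Lemma:inherit} and \ref{Lemma:one}(1) force $s-j=1$, so $s$ is an integer.
If $s$ is an integer, then $\dim\VV=s$ by (1), and $\pi$ is standard normal by
Lemma \ref{Lemma:low}. (Q.E.D.)
\vskip3mm
For Theorem \ref{Theorem:generic} we let $\beta$ vary. The space $\VV$ may again
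be infinite dimensional.

\begin{Lemma}\label{Lemma:analytic}
For a law of chart type, $F(t^2)$ is $C^\infty$ on $\RR$, and $F$ is real
analytic on $(0,\infty)$.
\end{Lemma}
(Proof) By eq.(\ref{eq:psi}), the mean of $e^{R/(1+\|v\|)}$ under
$e^{v\cdot h}\pi/Z(v)$ is at most $e^{1+\sqrt s}$. By convexity,
$|Z(v+\omega v')/Z(v)-1|\le1/2$ for complex $\omega$ with
$|\omega|\,\|v'\|(1+\|v\|)\le e^{-1-\sqrt s}/2$. Cauchy's estimate gives, for
$b\ge1$,
\begin{equation}
\bigl|\partial_\omega^b\Phi(v+\omega v')\bigr|_{\omega=0}
\le b!\,\bigl(C\|v'\|(1+\|v\|)\bigr)^b.\label{eq:cauchy}
\end{equation}
This proves smoothness.

To bound the $N$-th derivative, order the Chebyshev coefficients of all charts
by degree. Write $\xi=\xi'+\xi''$, where $\xi'$ is the component in the span of
the first $N$ coefficients. By their geometric decay,
\[
\EE[\|\xi''\|^p]^{1/p}\le C\sqrt p\,e^{-cN^{1/d}}.
\]
Consider $\partial_{t_1}^a\partial_{t_2}^b\EE[\Phi(t_1\xi'+t_2\xi'')]$ with
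$a+b=N$, at $t_1=t_2=t$ in a compact subset of $(0,\infty)$. Let the
$t_1$-derivatives act on the density $\gamma_{t_1}$ of $t_1\xi'$. For complex
$\omega$ with $|\omega-t|\le t/10$, the ratio $\gamma_\omega/\gamma_t$ has
$L^2(\gamma_t)$-norm at most $C^N$, because the dimension is at most $N$. So
$(\partial_t^a\gamma_t)/\gamma_t$ has norm at most $a!\,C^N$.

By eq.(\ref{eq:cauchy}), the $b$-th $t_2$-derivative of $\Phi$ has $L^2$-norm at
most
\[
b!\,(Cb\,e^{-cN^{1/d}})^b\le b!\,C^N;
\]
for $b=0$ use Lemma \ref{Lemma:basic}(1). The Cauchy-Schwarz inequality and the
binomial formula give $|(d/dt)^NF(t^2)|\le(N+1)!\,C^N$. (Q.E.D.)

\begin{Lemma}\label{Lemma:taylor}
Let $\bar h$, $\Sigma$ and $M_3$ be the first three moments of a tangent law. As
$\beta\to0$, $F=(\lambda-|\bar h|^2/2)\beta+O(\beta^2)$. If $\bar h=0$, then
\[
F=\lambda\beta+\frac{\beta^2}4\tr(\Sigma-\Sigma^2)
+\frac{\beta^3}{12}\bigl\{2\tr(\Sigma-3\Sigma^2+2\Sigma^3)-|M_3|^2\bigr\}
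+O(\beta^4),
\]
where $|M_3|$ is the Hilbert-Schmidt norm.
\end{Lemma}
(Proof) The Taylor coefficients of $F(t^2)$ are expected cumulants of
$\xi\cdot h$. By Wick's formula they are expectations of polynomials in the
inner products of independent copies of $h$. So they are limits of those of
$\pi_\Pi$, as finite rank projections $\Pi$ increase to $I$. We may thus work on
$\RR^D$, where the coefficient of $\beta^i$ is $\Delta^i\Phi(0)/(2^ii!)$.

Eq.(\ref{eq:pde}) gives $\Delta\Phi(0)=2\lambda-|\bar h|^2$. If $\bar h=0$, its
first and second derivatives give $\nabla\Delta\Phi(0)=0$ and
$\nabla^2\Delta\Phi(0)=2(\Sigma-\Sigma^2)$. Applying $\Delta^2$ to it gives
\begin{eqnarray*}
\Delta^3\Phi(0)&=&4\Delta^2\Phi(0)-8\tr(\Sigma\,\nabla^2\Delta\Phi(0))-4|M_3|^2\\
&=&8\tr(\Sigma-3\Sigma^2+2\Sigma^3)-4|M_3|^2,
\end{eqnarray*}
which proves the Lemma. (Q.E.D.)
\vskip3mm\noindent
{\bf (Proof of Theorem \ref{Theorem:generic})} (1) Suppose that
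$\{\nu=\lambda\}$ has an accumulation point in $(0,\infty)$. Then
$F=\lambda\beta$ by Lemma \ref{Lemma:analytic}. Lemma \ref{Lemma:taylor} gives
$\bar h=0$, so $M_3=0$ by assumption. It then gives
$\tr\Sigma=\tr\Sigma^2=\tr\Sigma^3$, and so $\tr(\Sigma(I-\Sigma)^2)=0$. Hence
$\Sigma$ is the projection onto $\VV$, and $\dim\VV=\tr\Sigma=2\lambda$. By
Lemma \ref{Lemma:low} the case is Gaussian, a contradiction.

(2) No augmentation is Gaussian, because $\mu$ is not a Lebesgue measure. If
$\pi$ is symmetric, so is every $\pi_{(I,\ell)}$, and (1) applies. Otherwise it
suffices by (1) to show that
\[
m(\ell)=\int h\,e^{-(\ell\cdot h)^2/2}\pi(dh)
\]
is nonzero on a dense set. The function $m$ is continuous, and it is analytic on
lines because $\pi$ has Gaussian tails. If it vanished on an open set, it would
vanish identically. Expanding $\ell\cdot m(t\ell)$ in $t$, all odd moments of
every $\ell\cdot h$ would vanish. Then $\pi$ would be symmetric.

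(3) Put $\delta(x,w)=\Psi(x,w)-\Psi(x,w_0)$, where $w_0$ is a true parameter.
Then $K=\frac12\int\delta^2r\,dx$. Up to isometry, the tangent law $\pi_r$ is the
limit law of $\sqrt n\,\delta(\cdot,w)$ in $L^2(r)$. It is carried by analytic
functions of $x$, since on the resolution $\delta$ is a monomial times an
analytic function of $(x,u)$.

The weight $\exp(-\frac n2\int\delta^2(r+r'))$ is a bounded reweighting of the
weights for both $r$ and $r'$. As in Lemma \ref{Lemma:aug}, it follows that
$\pi_r\propto e^{-\int h^2r/2}\mu$ with one measure $\mu$ for all $r$. In
particular no $\pi_r$ is Gaussian. If $\mu$ is symmetric, (1) applies to every
$r$.

Otherwise consider $m(r)=\int h\,e^{-\int h^2r/2}\mu(dh)$, which is continuous and
homogeneous in $r$. Suppose that it vanishes near some $r$. For continuous
$\zeta$, the function $m(r+t\zeta)$ is holomorphic in a strip around the
imaginary axis, so it vanishes there. Thus
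$\int h\exp(i\int h^2\zeta)\pi_r(dh)=0$ for all $\zeta$, that is, the conditional
mean of $h$ given $h^2$ is zero. A nonzero analytic function on a box is
determined by its square up to one sign. So the two signs are conditionally
equally likely, and $\mu$ is symmetric, a contradiction. Hence $m(r)\neq0$ on an
open dense set, where (1) applies. (Q.E.D.)
\vskip3mm\noindent
{\bf Example.3} The additional assumption in Theorem \ref{Theorem:main}(2)
cannot be removed at any $\beta$. Take $q=N(0,1)$ and the model
$N(w_1|w'|^{2a},1)$. Here $w_1\in[-1,1]$, $w'$ lies in the unit ball of
$\RR^{2a-1}$, and $\varphi\propto e^{cw_1}$. Integration over $w'$ shows that the
tangent law is one dimensional, of degree $s=1-1/(2a)$, with
\[
\frac{\kappa}{1-\kappa}=
\frac{\int_0^1t^{-s}e^{ct}dt}{\int_0^1t^{-s}e^{-ct}dt}.
\]
So $\kappa$ takes every value in $(0,1)$ as $c$ varies. Lemma \ref{Lemma:low}
gives $\nu_1(1/3)<1/2$, and by continuity $\nu_s(1/3)<s/2$ for large $a$. Lemma
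\ref{Lemma:one} gives $\nu_s(1/2)>s/2$. Hence $\nu(\beta)=\lambda$ for some $c$.
Augmentations do not change a one dimensional law, so $\nu_L(\beta)=\lambda$ for
all $L$. The case is not Gaussian, and $\dim\VV=1=\lceil2\lambda\rceil$.

\section{Discussion}

We consider first what the results settle, and then how they bear on practice.

\subsection{Theoretical point of view}

The proof in \cite{YW} rests on two properties of quasi-regular cases. The log
density ratio is asymptotically a combination of $2\lambda$ independent
functions, and the prior of its coefficients is asymptotically uniform. Our
results show that these properties are also necessary for the conclusion of
\cite{YW}, whereas the monomial form of $K(w)$ is not. Table 1 summarizes when
the symmetry holds for all augmentations.

\begin{table}[tb]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
case & at $\beta=1$ & at all $\beta$\\
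\hline
Gaussian & yes & yes\\
\hline
not Gaussian; $2\lambda$ an integer or $\pi$ symmetric & no & no\\
\hline
remaining cases with $\dim\VV\neq\lceil2\lambda\rceil$ & no & no\\
\hline
remaining cases with $\dim\VV=\lceil2\lambda\rceil$ & possible & no\\
\hline
\end{tabular}
\end{center}
\caption{Does $\nu_L=\lambda$ hold for every augmentation $L$?}
\end{table}

Three questions remain open. Firstly, we have not classified the exceptions in
the last row, nor proved the dimension formula for $\beta<1$ and nonintegral
$2\lambda$. Secondly, at a prescribed temperature we obtain some augmentation
with $\nu_L\ne\lambda$; our density statements are for generic temperatures.
Thirdly, consider one fixed machine whose tangent law has zero mean and nonzero
third moments. We do not know whether it can have $\nu(\beta)=\lambda$ for all
$\beta$. If it can, Theorem \ref{Theorem:generic}(2) shows that an arbitrarily
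small augmentation destroys the identity.

\subsection{Practical point of view}

By Lemma \ref{Lemma:analytic}, the coefficient of $1/n$ in eq.(\ref{eq:Gn}) is
differentiable in $\beta$, and its derivative at $\beta=1$ is $\nu(1)-\lambda$.
So whenever $\lambda\neq\nu(1)$, a small change of temperature improves the
leading generalization error at the given true distribution. When $2\lambda$ is
an integer, strict Bayes estimation is stationary for all augmentations only in
Gaussian cases.

It was proposed in \cite{YW} to check Markov chain Monte Carlo methods on cases
where $\nu$ is known. Every Gaussian case provides such a benchmark, since
$\beta\EE[V_n]\to2\lambda$ at every temperature. In other cases a difference
between $\beta\EE[V_n]$ and $2\lambda$ is to be expected even from an exact
sampler.

\section{Conclusion}

We proved a converse to the quasi-regular theorem. The symmetry of the
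generalization and training errors holds for all augmentations and temperatures
exactly in Gaussian cases. At $\beta=1$ alone, it already forces the tangent law
to span $\lceil2\lambda\rceil$ dimensions, and to be normal if $2\lambda$ is an
integer. Outside the Gaussian class the two birational invariants are
generically different, as Yamada and Watanabe conjectured.

\end{document}
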